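# Polymorphic DHOL Meets Replacement: Skolemized Theories Whose Translation Has Exactly the Strength of ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polymorphic dependently typed higher-order logic (PDHOL) comes with a translation to polymorphic HOL that is stated to reflect provability, and with subtype definitions that are meant to be conservative. We show that both properties fail, and we measure the failure exactly for certain theories obtained by Skolemizing types. We start from HOL with infinity, choice, and an axiom providing many cardinalities. Type Skolemization yields a conservative, simply typed extension $W$, for which ZFC constructs a standard model. Yet the translation of $W$ proves exactly those HOL sentences over the natural numbers that ZFC proves valid. So does $W$ with one added subtype definition. The cardinality axiom can be dropped if the Skolem axioms may use dependent type variables. It cannot be dropped if they are simply typed and precede all subtype definitions.

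## 1 Introduction

**Setting.** Rothgang, Rabe and Benzmüller [11] added dependent types to higher-order logic (HOL). Ranalter, Kaliszyk and Rabe [9] then added shallow polymorphism, obtaining PDHOL. Two claims tie PDHOL to polymorphic HOL (PHOL). First, a translation based on partial equivalence relations (PERs) is stated to reflect truth: a well-typed conjecture is provable if its translation is [9, Thm. 2]. Second, subtype definitions with term parameters are presented as a conservative extension principle [9, Sect. 7].

The first claim cannot hold literally. The axiom that all types are inhabited is consistent, but the empty PER refutes its translation. However, this example only exploits a missing subtype. One might hope that both claims hold for theories with a model in which all subsets and quotients of types are types. Failing that, one might hope that neither construct adds consistency strength to such theories.

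**Outline and Contribution.** We show that both constructs can raise such a theory to the strength of ZFC. A polymorphic type operator can be applied to every member of a family of types, and both constructs then provide one type that contains all the results. This is a form of the replacement axiom.

Our theories arise by *witness declarations*, which Skolemize tautologies about types. They extend either $H$, which is HOL with natural numbers and choice, or $H^+$, which additionally assigns distinct cardinalities to the elements of any type. ZFC proves that both base theories have standard models. The table compares the consequences in the simply typed language of $H$.

| Base | Witness declarations | On their own | Translated, or followed by subtype definitions |
|---|---|---|---|
| $H^+$ | a simply typed list $W$ | same as $H^+$ | exactly ZFC (Thm. 1) |
| $H$ | a list $W'$ with dependent type variables | same as $H$ | exactly ZFC (Thm. 2) |
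| $H$ | any simply typed list | same as $H$ | consistent, provably in ZFC (Thm. 3) |

This limits how far the claims of [9] can be repaired. If ZFC is consistent, no computable set of simply typed axioms that ZFC proves consistent with $W$ accounts for what the translation of $W$ proves.

Sections 2 and 3 fix syntax and semantics. Section 4 derives a bounding principle from each of the two constructs, and Section 5 uses it to obtain ZFC. Section 6 treats dependent type variables. The longer model constructions are in the appendices.

## 2 Syntax

**Theories.** We use the calculus of [9]. Types are the Booleans $o$, type variables, dependent function types $\Pi x{:}A.\,B$, and type symbols applied to types and terms. Declarations and axioms may bind type variables at the outermost level. Type equality is a congruence, so provably equal arguments give equal types. In $\Phi\Rightarrow\Psi$, the formula $\Phi$ may be assumed when typing $\Psi$. Types may be empty. Our results hold whether or not the target logic PHOL assumes nonempty types.

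An expression or theory is *simple* if no type symbol or type variable in it takes term arguments. The simple fragment is classical extensional HOL with shallow polymorphism. A *sentence* has no free term variables, and its type variables are read universally. For an infinite list $T$ of declarations, $T\vdash F$ means that a finite initial segment proves $F$.

We write $A\preceq B$ for the formula stating that there is an injection from $A$ to $B$. For predicates $p,q$, the formula $p\cong q$ states that some relation is a bijection between their extensions. Here a type stands for its always true predicate.

**Subtype Definitions.** A definition $a:=\lambda\vec\alpha,\vec x{:}\vec A.\;B|p$ requires a proof of $\exists v{:}B.\,p\,v$. It declares a type $a\,\vec\alpha\,\vec x$ and functions $\mathit{Rep}$ and $\mathit{Abs}$ between this type and $B$, with the axioms
$$p\,(\mathit{Rep}\,u),\qquad \mathit{Abs}\,(\mathit{Rep}\,u)=u,\qquad p\,v\Rightarrow \mathit{Rep}\,(\mathit{Abs}\,v)=v .$$
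In particular, $a\,\vec\alpha\,\vec x\cong p$ is provable.

**The Translation.** A *setoid* is a PHOL type together with a PER on it. The translation maps each type $A$ to a setoid $(\overline A,A^*)$. On simple types it is:

| $A$ | $\overline A$ | $A^*$ |
|---|---|---|
| $o$ | $o$ | equality |
| $\alpha$ | $\alpha$ | a variable $\alpha^*$, assumed to be a PER |
| $a\,\vec A$ | $a$ applied to the $\overline{A_i}$ | a constant $a^*$ applied to the $\overline{A_i}$ and $A_i^*$ |
| $A\to B$ | $\overline A\to\overline B$ | $\lambda f,g.\,\forall x,y.\;A^*x\,y\Rightarrow B^*(f\,x)(g\,y)$ |

Equality at $A$ becomes $A^*$, and polymorphic constants receive the PERs of their type arguments. Up to equivalence, quantifiers over $A$ become guarded by $A^*x\,x$. The theory $\overline T$ states that each $a^*$ yields PERs, that constants are related to themselves, and that the translated axioms hold for all setoids. We say that $\Phi$ *holds of* given setoids if $\overline\Phi$ holds when they instantiate its type variables.

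We use the preservation theorem [9, Thm. 1] only in the simple fragment, where it is the basic lemma of logical relations:

> **(P)** Translated simple terms map related values of their variables to related results. For simple $T$ and $F$, if $T\vdash F$ then $\overline T\vdash\overline F$.

**Base Theories.** The theory $H$ declares $\mathsf{nat}$, $0$ and $\mathsf{suc}$ with the higher-order Peano axioms. It also contains the axiom of choice
$$\forall r{:}\alpha\to\beta\to o.\;(\forall x.\exists y.\,r\,x\,y)\Rightarrow\exists f.\forall x.\,r\,x\,(f\,x).$$
A *pure sentence* is a simple sentence over the symbols of $H$. This includes all sentences of higher-order arithmetic.

The theory $H^+$ adds a type operator $\aleph\,\alpha$, a constant $\mathsf{size}\,\alpha:\alpha\to\aleph\,\alpha\to o$, and the axioms
$$\forall x.\exists z.\;\mathsf{size}\,\alpha\,x\,z,\qquad\forall x,y.\;\mathsf{size}\,\alpha\,x\cong\mathsf{size}\,\alpha\,y\Rightarrow x=y .$$
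It admits the subtype definition
$$\mathsf{tag}:=\lambda\alpha,x{:}\alpha.\;\aleph\,\alpha\,|\,\mathsf{size}\,\alpha\,x .$$

**Definition 1 (Witness Declarations).** Let $\Delta$ be a list of type variables, and let $\Phi(\beta)$ be a sentence over $\Delta$ and a further variable $\beta:\mathsf{type}$. The *witness declaration* $w\,\Delta:=\mathrm{wit}\,\beta.\,\Phi$ consists of a fresh type symbol $w$ with parameters $\Delta$ and the axiom
$$\Phi(\beta)\Rightarrow\Phi(w\,\Delta).$$
A *witness extension* adds a list of such declarations.

The axiom is the Skolem form of the tautology $\forall\Delta.\exists\gamma.\forall\beta.\,\Phi(\beta)\Rightarrow\Phi(\gamma)$. As in the polymorphic TPTP format TFF1 [1], no type quantifier lies under a term quantifier. Thus $w$ has no term parameters.

## 3 Semantics

**Standard Models.** Let $\lambda>\omega$ be a limit ordinal. In a *standard model in $V_\lambda$* of a simple theory, type variables range over $V_\lambda$, type operators are functions on $V_\lambda$, and function types are full. Every subset or quotient of a type is then a possible value of a type variable.

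A pure sentence is *valid* if it is true, with $\mathsf{nat}=\omega$ and full function types, for all sets as values of its type variables. It is *ZFC-valid* if ZFC proves that it is valid.

The theory $H$ has a standard model in $V_{\omega+\omega}$. The theory $H^+$ has one in $V_\lambda$ for the least $\lambda$ with $\beth_\lambda=\lambda$. Indeed, for $X\in V_\lambda$ choose a bijection $i:X\to|X|$. Interpret $\aleph\,X$ as $\aleph_{|X|}<\lambda$, and $\mathsf{size}\,X\,x$ as its subset $\aleph_{i(x)}$.

**Example 1.** As a running example, extend $H$ by type operators $\mathsf{lev}$ and $\mathsf{big}$ with the following axioms, where $[0,n]$ is $\lambda m.\,m\le n$:
$$\exists n.\;\mathsf{lev}\,\alpha\cong[0,n],\qquad \forall n.\;\mathsf{lev}\,\alpha\cong[0,n]\Rightarrow\delta\cong[0,n]\Rightarrow\alpha\preceq\mathsf{big}\,\delta .$$
This theory has a standard model in $V_{\omega+\omega}$. Let $\mathsf{lev}\,X=n+1$ for the least $n$ with $|X|\le\beth_n$. Let $\mathsf{big}\,Y=V_{\omega+|Y|}$ for finite $Y$, and $\mathsf{big}\,Y=\omega$ otherwise.

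**Henkin Models.** Given a simple theory $T$ and a simple sentence $F$, replace the type variables of $F$ by fresh base types, and call the resulting closed types *sorts*. A *Henkin model* is a general model of all instances of the axioms at sorts. By Henkin's theorem [4], $T\vdash F$ iff $F$ holds in all Henkin models. Empty sorts are accommodated by adding Henkin constants only for the existential sentences that enter the maximal consistent set.

**Proposition 1.** *Let $T'$ be a simple witness extension of a simple theory $T$. Then $T'$ is conservative over $T$ for simple sentences, and every standard model of $T$ in $V_\lambda$ expands to one of $T'$.*

*Proof.* It suffices to treat one declaration $w\,\vec\alpha:=\mathrm{wit}\,\beta.\,\Phi$. Take a Henkin model of $T$ that refutes $F$. For each tuple $\vec A$ of sorts, choose a sort $m(\vec A)$ that satisfies $\Phi$ if there is one, and $o$ otherwise. Interpret each new sort as the old sort obtained by replacing $w\,\vec A$ with $m(\vec A)$ from the inside out. This gives a Henkin model of $T'$ that refutes $F$. In a standard model, choose the witnesses in $V_\lambda$. ∎

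## 4 Bounding Families of Types

**Overview.** Subtype definitions and the translation supply the same two operations. The first turns a predicate, which may depend on term variables $\vec x$, into a type. A subtype definition does this directly. In the translation, let $(Z,E)$ be a setoid and $s$ a predicate that respects $E$. Then
$$E|s:=\lambda z,z'.\;E\,z\,z'\wedge s\,z$$
is a PER, and the relation $E$ shows that $\delta\cong s$ holds of $(Z,E|s)$. Note that the carrier $Z$ does not depend on $s$.

The second operation embeds a whole family of types into one type.

**Lemma 1.**

1. *Let $B$ be a PDHOL type that depends on variables $\vec x:\vec A$, where the $A_i$ are simple. Let $G:=(\Pi\vec x{:}\vec A.\,B\to o)\to o$. Then $\forall\vec x.\;B\preceq G$ is provable.*
2. *For every setoid $(Z,Q)$, the formula $\beta\preceq\gamma$ holds of $(Z,Q)$ and $(Z\to o,=)$.*

*Proof.* (1) Map $y:B$ to $j\,y:=\lambda f.\,f\,\vec x\,y$. Consider
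$$f_y:=\lambda\vec x'.\,\lambda z{:}B[\vec x'].\;x_1'=x_1\Rightarrow\dots\Rightarrow x_k'=x_k\Rightarrow z=_By .$$
This is well-typed because the assumptions give $B[\vec x']\equiv B$. If $j\,y=j\,y'$, applying both sides to $f_y$ yields $y'=y$.

(2) The injection is $Q$ itself. For self-related $z,z'$, we have $Q\,z=Q\,z'$ iff $Q\,z\,z'$. ∎

**Example 2.** Add $\mathsf{upto}:=\lambda n.\;\mathsf{nat}|[0,n]$ to Example 1. Every type now embeds into some $\mathsf{big}\,(\mathsf{upto}\,n)$, and hence into one closed type $G$. In particular $(G\to o)\preceq G$, contradicting Cantor's theorem.

The translation of Example 1 is inconsistent as well. Restricting $\mathsf{nat}^*$ to $[0,n]$ shows that every setoid embeds into one with carrier $\mathsf{big}\,\mathsf{nat}$. By Lemma 1(2), it embeds into $(\mathsf{big}\,\mathsf{nat}\to o,=)$, and Cantor's theorem applies again.

So for arbitrary axioms, neither construct even preserves consistency. We now turn to the axioms of Proposition 1.

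**Uniform Witnesses.** Let $\varphi(\alpha,\vec x,\beta)$ be a simple formula whose free term variables $x_i:A_i$ have types that mention no type variable except $\alpha$. We abbreviate
$$\beta\sqsubseteq\gamma\;:=\;\forall\vec x.\;\varphi(\alpha,\vec x,\beta)\Rightarrow\varphi(\alpha,\vec x,\gamma),\qquad \mathrm{Code}(\vec\delta,\vec x):=\bigwedge_i\delta_i\cong\mathsf{size}\,A_i\,x_i .$$
With $\varphi$ we associate three simple witness declarations:
$$\begin{aligned}
w\,\alpha\,\vec\delta&:=\mathrm{wit}\,\beta.\;\forall\vec x.\;\mathrm{Code}(\vec\delta,\vec x)\Rightarrow\varphi(\alpha,\vec x,\beta),\\
u\,\alpha\,\gamma&:=\mathrm{wit}\,\beta.\;\neg(\beta\sqsubseteq\gamma),\\
c\,\alpha&:=\mathrm{wit}\,\gamma.\;u\,\alpha\,\gamma\sqsubseteq\gamma .
\end{aligned}$$
We also define two sentences:
$$\mathrm{Mono}:\quad\beta\preceq\gamma\Rightarrow\beta\sqsubseteq\gamma,\qquad\qquad\mathrm{Bound}:\quad\beta\sqsubseteq c\,\alpha .$$
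Bound says that the single type $c\,\alpha$ works for every $\vec x$ for which any type works.

**Lemma 2 (Bounding).** *Let $T$ be a simple extension of $H^+$ that contains these three declarations.*

1. *If $T,\mathsf{tag}\vdash\mathrm{Mono}$, then $T,\mathsf{tag}\vdash\mathrm{Bound}$.*
2. *If $\overline T\vdash\overline{\mathrm{Mono}}$, then $\overline T\vdash\overline{\mathrm{Bound}}$.*

*Proof.* By the second axiom for $\mathsf{size}$, a tuple $\vec\delta$ codes at most one $\vec x$. So the axiom for $w$ gives
$$T\vdash\mathrm{Code}(\vec\delta,\vec x)\Rightarrow\varphi(\alpha,\vec x,\beta)\Rightarrow\varphi(\alpha,\vec x,w\,\alpha\,\vec\delta).\tag{1}$$
If $u\,\alpha\,\gamma\sqsubseteq\gamma$, the axiom for $c$ gives $u\,\alpha\,(c\,\alpha)\sqsubseteq c\,\alpha$. The contrapositive of the axiom for $u$ then gives Bound. Thus
$$T\vdash u\,\alpha\,\gamma\sqsubseteq\gamma\;\Rightarrow\;\beta\sqsubseteq c\,\alpha.\tag{2}$$

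For part 1, instantiate (1) with $\delta_i:=\mathsf{tag}\,A_i\,x_i$, which makes its first premise provable. Lemma 1(1), applied to
$$B:=w\,\alpha\,(\mathsf{tag}\,A_1\,x_1)\dots(\mathsf{tag}\,A_k\,x_k),$$
gives a type $G$ with $B\preceq G$ in which only $\alpha$ is free. By (1) and Mono, $\varphi(\alpha,\vec x,\beta)$ implies $\varphi(\alpha,\vec x,G)$. Generalizing over $\vec x$ gives $\beta\sqsubseteq G$. Now substitute $u\,\alpha\,G$ for $\beta$ and apply (2).

For part 2, the translations of (1) and (2) are provable by (P). Fix a setoid for $\alpha$ and self-related values $\vec x$. Instantiate $\delta_i$ with the setoid of $\aleph\,A_i$, restricted to the translation of $\mathsf{size}\,A_i\,x_i$. Then the first premise of (1) holds. The setoid of $w\,\alpha\,\vec\delta$ has the form $(Z,Q)$, where
$$Z=w\,\alpha\,(\aleph\,\overline{A_1})\dots(\aleph\,\overline{A_k})$$
and only $Q$ depends on $\vec x$. By (1), Lemma 1(2) and Mono, the formula $\beta\sqsubseteq\gamma$ holds of every setoid for $\beta$ and of $(Z\to o,=)$ for $\gamma$. Take for $\beta$ the corresponding setoid of $u\,\alpha\,\gamma$ and apply (2). ∎

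## 5 From PHOL to ZFC

A uniform witness replaces a quantifier over all types by one fixed type. Iterating this step makes every formula of set theory expressible without type quantifiers.

**Lemma 3.** *There is a computable sequence of simple formulas $\varphi_n(\alpha,\vec x,\beta)$ of the kind considered in Section 4, where $\varphi_n$ uses only the symbols of $H$ and unary type symbols $c_0,\dots,c_{n-1}$, with the following properties. Let $\mathrm{Mono}_n$ and $\mathrm{Bound}_n$ be formed from $\varphi_n$ and $c_n$.*

1. *$H,\mathrm{Bound}_0,\dots,\mathrm{Bound}_{n-1}\vdash\mathrm{Mono}_n$.*
2. *Every ZFC-valid pure sentence follows from $H$ and finitely many $\mathrm{Bound}_n$.*

The proof is in Appendix A. Let $W$ extend $H^+$ by the three declarations $w_n,u_n,c_n$ for $\varphi_n$, for $n=0,1,2,\dots$ By Proposition 1, $W$ is conservative over $H^+$ and has a standard model.

**Theorem 1 (Exact Strength).** *For a pure sentence $F$, the following are equivalent.*

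1. *$F$ is ZFC-valid.*
2. *$\overline W\vdash\overline F$.*
3. *$W,\mathsf{tag}\vdash F$.*
4. *$\overline T\vdash\overline F$ for some simple witness extension $T$ of $H^+$.*
5. *$T\vdash F$ for some extension $T$ of $H^+$ by witness declarations and subtype definitions, in any order.*

*Proof.* Lemmas 3(1) and 2 show by induction on $n$ that $W,\mathsf{tag}\vdash\mathrm{Bound}_n$ and $\overline W\vdash\overline{\mathrm{Bound}_n}$. For the latter, the derivations of Lemma 3 are translated by (P). By Lemma 3(2), statement 1 therefore implies 2 and 3. Clearly 2 implies 4, and 3 implies 5. Appendices B.1 and B.2 show that 5 and 4 each imply 1. ∎

**Corollary 1.** *Assume that ZFC is consistent.*

1. *Let $S\supseteq H$ be a computable simple theory whose consistency ZFC proves, for example $W$. Then $S\nvdash\mathrm{Con}(S)$, but $\overline W\vdash\overline{\mathrm{Con}(S)}$ and $W,\mathsf{tag}\vdash\mathrm{Con}(S)$.*
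2. *ZFC proves that $W$ has a standard model. It proves neither that $\overline W$ is consistent nor that $W,\mathsf{tag}$ is.*

*Proof.* Part 1 follows from Theorem 1 and Gödel's second incompleteness theorem. For part 2, the implications from statement 1 to statements 2 and 3 were proved within ZFC. Taking $F=\bot$, ZFC proves that either consistency statement implies $\mathrm{Con}(\mathrm{ZFC})$. ∎

Derivations are finite. Hence a finite part of $W$ already refutes both claims of [9], with a true $\Pi^0_1$ sentence as the conjecture.

## 6 Dependent Type Variables

We used $H^+$ only to code terms by types. A dependent type variable $\rho:\Pi\vec x{:}\vec A.\,\mathsf{type}$, as in [9, Sect. 6], can carry the same information. Such a variable is instantiated by a family $\lambda\vec x.\,B$, and families are compared pointwise. It is translated to one type variable $\rho$ and a family $\rho^*\,\vec x$ of PERs on it.

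Let $\mathrm{two}(B):=\exists y,y'{:}B.\;y\ne y'$. Let $W'$ extend $H$ by the same $u_n$ and $c_n$ as before, and by
$$w_n\,\alpha\,\rho:=\mathrm{wit}\,\beta.\;\forall\vec x.\;\mathrm{two}(\rho\,\vec x)\Rightarrow\varphi_n(\alpha,\vec x,\beta).$$
The only subtype definition we need produces types with one or two elements:
$$\mathsf{bit}:=\lambda q{:}o.\;o\,|\,(\lambda y.\;y\vee q).$$

**Theorem 2.** *The theories $W'$ and $H$ prove the same pure sentences. However, a pure sentence $F$ is ZFC-valid iff $W',\mathsf{bit}\vdash F$ iff $\overline{W'}\vdash\overline F$.*

*Proof.* Erase all term arguments of type variables and all binders of families. This maps derivations to simple derivations, fixes pure sentences, and turns $W'$ into a simple witness extension of $H$. So the first claim follows from Proposition 1.

For the lower bounds, we only need to replace the use of (1) in Lemma 2. The formula $\mathrm{two}(\mathsf{bit}\,q)$ is equivalent to $q$. Given $\vec x$, instantiate $\rho$ with $\lambda\vec x'.\,\mathsf{bit}(\bigwedge_i x_i'=x_i)$. The formula defining $w_n$ then becomes equivalent to $\varphi_n(\alpha,\vec x,\beta)$, so its axiom gives the conclusion of (1).

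In the translation, instantiate $\rho$ with $o$ and put
$$\rho^*\,\vec x'\,y\,y':=\;y=y'\wedge\Big(y\vee\bigwedge_iA_i^*\,x_i'\,x_i\Big).$$
The translation of $\mathrm{two}(\rho\,\vec x')$ then says that $\vec x'$ is related to $\vec x$. Since $\overline{\varphi_n}$ respects relatedness, we again obtain the conclusion of (1). The carrier $Z=w_n\,\alpha\,o$ does not depend on $\vec x$.

The rest of Lemma 2 and the induction in Theorem 1 are unchanged. The upper bounds are in Appendices B.1 and B.2. ∎

Without one of these two coding mechanisms, the result fails.

**Theorem 3.** *ZFC proves the following. For every simple witness extension $T$ of $H$, both $\overline T$ and every extension of $T$ by subtype definitions are consistent.*

The proof is in Appendix B.3. Restricted to finite theories, Theorem 3 is a single ZFC-valid arithmetical sentence. By the second incompleteness theorem, none of the theories it mentions proves that sentence, or its translation in the case of $\overline T$. So no such $T$ can take the place of $W$ or $W'$.

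## 7 Conclusion and Related Work

**Summary.** The PER translation and dependent subtype definitions each contain a replacement principle. They can turn a theory that has a standard model into an inconsistent one. On the conservative extensions $W$ and $W'$, they yield exactly the pure theorems of ZFC. Our examples use axioms about type operators. They do not concern the monomorphic theorem of [11] or the case studies of [9].

**Related Work.** The closest positive result is due to Popescu and Traytel [8]. They prove that relativizing types to PERs is admissible for a large fragment of definitional HOL theories. Kunčar and Popescu [5] prove that the usual HOL definitions are conservative. Witness declarations are not definitions, so our results are compatible with both. They show that conservativity of the source theory cannot replace the syntactic hypotheses in such theorems. Type Skolemization in the presence of shallow polymorphism appears in Blanchette and Paskevich [1].

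Building set theory from well-founded graphs goes back to Cole, Mitchell and Osius [7]. Shulman [12] gives a modern account, including the passage from structural collection axioms to ZFC. Appendix A adapts this construction, for which we claim no novelty.

Werner [13] obtains replacement in type theory from a choice principle, and Carneiro [2] recently proved the consistency of ZF in type theory with excluded middle and without choice. Miquel [6] interprets intuitionistic ZF by pointed graphs. These systems have universes or quantifiers over types or objects. What is new here is that collection follows from prenex Skolem axioms without term parameters, through two constructs that were expected to add nothing.

**Future Work.** We have not determined the exact strength of the theories in Theorem 3. We also leave open whether that theorem survives when subtype definitions and witness declarations without dependent type variables are interleaved.

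## A Lower Bound

We prove Lemma 3. Fix a Henkin model of $H$, possibly with further type symbols. A predicate or function is *internal* if it belongs to the model. Every predicate defined by a simple formula with parameters is internal.

### A.1 Sets as pictures

A *picture* on a sort $A$ is a pair $p=(r,a)$ with $r:A\to A\to o$ and $a:A$, such that every nonempty internal predicate has an $r$-minimal element. We write $\mathrm{wf}\,p$ for this condition, and call $a'$ a *child* of $a$ if $r\,a'\,a$.

A *bisimulation* between two graphs is a relation such that, for related nodes, each child of either node is related to a child of the other. For pictures on any two sorts, define:

- $(r,a)\approx(s,b)$ if an internal bisimulation relates $a$ to $b$;
- $p\mathrel{\dot\in}(s,b)$ if $p\approx(s,b')$ for some child $b'$ of $b$.

Both are simple formulas. Identities, converses and composites of bisimulations are bisimulations. So $\approx$ is an equivalence relation, and $\dot\in$ respects it. Let $N$ be the resulting membership structure on the classes $[p]$. Let $N_A$ consist of the classes that have a picture on $A$.

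**(N1)** *$N$ is extensional.* Suppose $(r,a)$ and $(s,b)$ have the same members. Then the pairs $(a',b')$ with $(r,a')\approx(s,b')$, together with $(a,b)$, form a bisimulation.

**(N2)** *$N_A$ is transitive. If $A\preceq B$, then $N_A\subseteq N_B$. Any finitely many elements of $N$ lie in a common $N_A$.* Transitivity is immediate. An injection transports a picture to a bisimilar one. Any two sorts $A,B$ embed into $(A\to o)\to(B\to o)\to o$.

**(N3)** *For each sort $A$ there is a sort $A'$ such that, for every internal predicate $P$ of pictures on $A$, some element of $N_{A'}$ has exactly the members $[p]$ with $P\,p$.*

Take $A':=(A\to A\to o)\to A\to o$. Represent pictures by singleton relations, and use the empty relation as a root. The children of a picture $(r,a)$ are the $(r,a')$ with $r\,a'\,a$. The children of the root are the pictures satisfying $P$. Other nodes have no children. This graph is a disjoint union of well-founded graphs with one added root, so it is well-founded. For each well-founded $r$, the map $a\mapsto(r,a)$ is a bisimulation. Hence the root has the required members.

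### A.2 The formulas $\varphi_n$

Write the formulas of set theory using $\in,=,\neg,\wedge,\exists$. Enumerate those that begin with $\exists$ as $\eta_n(\vec v)=\exists y.\,\theta_n(\vec v,y)$, with subformulas listed first.

For each set formula $\theta(\vec v)$ we define a simple formula $\theta^\alpha(\vec p)$, where each $p_i$ is a pair of variables of types $\alpha\to\alpha\to o$ and $\alpha$. Membership becomes $\dot\in$, equality becomes $\approx$, and the connectives are kept. For quantifiers, let $\vec q,q$ range over pictures on $\beta$ and put
$$\varphi_n(\alpha,\vec p,\beta):=\bigwedge_i\mathrm{wf}\,p_i\;\wedge\;\exists\vec q,q.\;\bigwedge_i p_i\approx q_i\;\wedge\;\theta_n^\beta(\vec q,q),$$
$$\eta_n^\alpha(\vec p):=\varphi_n(\alpha,\vec p,c_n\,\alpha).$$

**Claim.** *Suppose the model satisfies $\mathrm{Bound}_m$ for all $m<n$, and every existential subformula of $\theta$ is some $\eta_m$ with $m<n$. Then, for all pictures $\vec p$ on any sort $A$, the formula $\theta^A(\vec p)$ holds iff $N\models\theta([\vec p])$.*

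We use induction on $\theta$. Only the case $\theta=\eta_m$ needs an argument. By the induction hypothesis for $\theta_m$, for every sort $B$,
$$\varphi_m(A,\vec p,B)\iff[\vec p]\text{ lie in }N_B\text{ and }N\models\theta_m([\vec p],y)\text{ for some }y\in N_B.\tag{3}$$
By (N2), $N\models\eta_m([\vec p])$ iff $\varphi_m(A,\vec p,B)$ holds for some $B$. By $\mathrm{Bound}_m$, this is equivalent to $\varphi_m(A,\vec p,c_m\,A)$. This proves the claim.

Under the same hypothesis on the model, the claim applies to $\theta_n$, so (3) also holds for $m=n$. By (N2), its right side persists when $B$ embeds into another sort. If some $p_i$ is not well-founded, $\varphi_n$ is false for every $B$. Thus $\mathrm{Mono}_n$ holds, and completeness gives Lemma 3(1).

### A.3 The axioms of ZFC

Now assume all $\mathrm{Bound}_n$. Using (N2) to move pictures and parameters to a common sort, the claim gives:

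**(N4)** *Every relation definable in $N$ with parameters is internal on the pictures on given sorts. Hence, by (N3), every definable subcollection of some $N_A$ is a set of $N$.*

We check the axioms other than extensionality. Let the given sets and parameters lie in $N_A$.

- *Separation, pairing and union.* The required sets are definable subcollections of the transitive class $N_A$.
- *Power set.* Every subset of $x\in N_A$ lies in $N_{A'}$, by (N4), (N3) and (N1). So the power set of $x$ is a definable subcollection of $N_{A'}$.
- *Collection.* By (3) and $\mathrm{Bound}_n$, whenever $\eta_n$ holds of elements of $N_A$, it has a witness in $N_{c_nA}$. This class is a set by (N4).
- *Foundation.* If $x=[(r,a)]$ is nonempty, take an $r$-minimal $a'$ with $(r,a')\mathrel{\dot\in}(r,a)$. Then $[(r,a')]$ is a member of $x$ that is disjoint from $x$.
- *Infinity.* By (N3), the classes $[(<,n)]$ for $n:\mathsf{nat}$ form a set, which is inductive. By (N4) and induction on $\mathsf{nat}$, it is the least inductive set.
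- *Choice.* The theory $H$ proves the well-ordering theorem, so the pictures on $A$ have an internal well-order. Let $x$ consist of disjoint nonempty sets. By (N3), collect the pictures that are least among the pictures of members of $y$, for some $y\in x$. The resulting set meets each member of $x$ exactly once.

Thus $N\models\mathrm{ZFC}$.

### A.4 Transfer of pure sentences

A *representation* of a sort $A$ is an internal map $\pi$ from $A$ to the pictures on some sort such that $a\mapsto[\pi a]$ is injective. By (N3), its image is a set $\hat A$ of $N$.

For a base sort, take an internal well-order $<$ and put $\pi a:=(<,a)$. To see injectivity, suppose $a$ is least such that $(<,a)\approx(<,b)$ for some $b>a$. Since $a$ is a child of $b$, we get $(<,a')\approx(<,a)$ for some $a'<a$, a contradiction. With the usual orders on $o$ and $\mathsf{nat}$, the images are the sets $2$ and $\omega$ of $N$, and zero and successor are preserved.

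Now suppose $A$ and $B$ are represented. For each internal $f:A\to B$, the pairs $\langle[\pi a],[\pi(f\,a)]\rangle$ form a subset of $\hat A\times\hat B$ in $N$, by (N3) and (N4). This subset is a function from $\hat A$ to $\hat B$, and distinct $f$ give distinct functions. Conversely, by (N4) and the axiom of choice, every function from $\hat A$ to $\hat B$ in $N$ arises in this way. These functions form a set of $N$, so they have pictures on one sort. Choosing such a picture for each $f$ gives a representation of $A\to B$ whose image is the full function set of $N$.

By induction on terms, these representations carry the value of each simple term over the symbols of $H$ to its standard value in $N$. A ZFC-valid pure sentence is valid in $N$, and therefore holds in the Henkin model. Completeness gives Lemma 3(2). ∎

## B Upper Bounds

In B.1 and B.2, we fix one derivation, and thus a finite theory $T$. We work in ZFC with global choice, which is conservative over ZFC [3].

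### B.1 Subtype definitions

We use the standard semantics of [10, Sect. 3.3]. Type variables range over all sets, and dependent type variables over families of sets. Symbols denote class functions of the values of their arguments. The type $\Pi x{:}A.\,B$ denotes the full product, which exists by replacement.

The interpretation of raw expressions is partial. Application is undefined outside the domain, and an implication with a false premise is true even if its conclusion is undefined. Substitution commutes with the interpretation wherever the latter is defined. Induction on derivations gives the following for every assignment that satisfies the context:

- well-formed types denote sets, and equal types denote the same set;
- terms denote members of their types;
- provable formulas are true.

It remains to interpret the declarations in order. Interpret $H$ and $H^+$ as in Section 3, choosing the bijections globally. Interpret a witness symbol by a globally chosen set satisfying its formula, or by $\emptyset$ if there is none.

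For a subtype definition, take the subset defined by $p$, which is nonempty by the proof obligation. Let $\mathit{Rep}$ be the inclusion. Let $\mathit{Abs}$ be the identity on the subset, with a globally chosen value elsewhere.

All axioms hold, so every provable pure sentence is valid. This proves that statement 5 implies statement 1 in Theorem 1, and it gives the upper bound for $W',\mathsf{bit}$.

### B.2 The translation

Let $T$ be a simple witness extension of $H$ or $H^+$. We build a model of $T$ on cardinals and then lift it to setoids.

**The cardinal model.** Let type variables range over cardinals, with $o=2$ and $\mathsf{nat}=\omega$. Interpret $\kappa\to\mu$ as the cardinality of the set of functions from $\kappa$ to $\mu$. Application and abstraction use a globally chosen bijection between this cardinal and that set. Interpret $\aleph\,\kappa$ as $\aleph_\kappa$, and $\mathsf{size}\,\kappa\,\xi$ as its subset $\aleph_\xi$. Interpret each witness as the least cardinal satisfying its formula, or as $0$ if there is none.

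All axioms of $T$ hold. By transport along bijections, a pure sentence holds in this model iff it is valid.

**Coherent bijections.** Consider setoids $\mathbf X=(X,R)$ whose carrier is a nonempty set. Let $X/R$ be the set of $R$-classes, and let $\|\mathbf X\|$ be its cardinality. For $\mathbf Y=(Y,S)$ and $\mathbf Z=(Z,Q)$, let $\mathbf Y\to\mathbf Z$ be the function setoid on $Z^Y$. By choice and $Z\neq\emptyset$, its classes correspond canonically to the functions from $Y/S$ to $Z/Q$.

We define bijections $e_{\mathbf X}:X/R\to\|\mathbf X\|$ by the first applicable clause.

1. If $\|\mathbf X\|\le1$, take the unique bijection.
2. If $X$ is an ordinal and $R$ is the identity on a cardinal $\kappa\subseteq X$, take $\{\xi\}\mapsto\xi$.
3. If $\mathbf X=\mathbf Y\to\mathbf Z$, take the bijection induced by the canonical correspondence, by $e_{\mathbf Y}$ and $e_{\mathbf Z}$, and by the bijection chosen in the cardinal model.
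4. Otherwise, choose a bijection globally.

In clause 3, the setoids $\mathbf Y$ and $\mathbf Z$ are unique. The set $Z^Y$ determines $Y$ and $Z$. Since $\|\mathbf X\|\ge2$, the PER $S$ has at least one class and $Q$ has at least two. Hence $Q\,z\,z'$ holds iff the constant functions with values $z,z'$ are $R$-related. Also, $S\,y\,y'$ holds iff $Q\,(f\,y)\,(g\,y')$ for all $R$-related $f,g$. To see the "if" direction, note that functions can be changed freely outside the domain of $S$, and that different $S$-classes can be sent to different $Q$-classes.

The recursion is well-founded, because the least rank of an element of $Z^Y$ exceeds the corresponding ranks for $Y$ and $Z$. Clause 2 never applies to a function setoid, because $\emptyset\notin Z^Y$. Finally, the descriptions in clauses 2 and 3 remain correct when clause 1 applies, since the bijection is then unique.

**The model of $\overline T$.** Type variables range over nonempty sets, and function types are full. Write $a^{\mathrm c}$ for the value of a symbol $a$ in the cardinal model.

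- For a type symbol $a$, let $a\,\vec X$ be the least nonzero ordinal that is at least $a^{\mathrm c}(\vec\kappa)$ for all cardinals $\kappa_i\le|X_i|$. It exists by replacement.
- Let $a^*$, at setoids $\vec{\mathbf X}$, be the identity on $a^{\mathrm c}(\|\vec{\mathbf X}\|)$. By induction on types, the setoid of every simple type then has the cardinality assigned to that type by the cardinal model.
- Interpret a constant $d$, at $\vec{\mathbf X}$, as a globally chosen member of the class $e^{-1}(d^{\mathrm c}(\|\vec{\mathbf X}\|))$.

At arguments that are not PERs, take any values of the right type.

Fix setoids for the type variables and self-related values for the term variables. Applying $\|\cdot\|$ and $e$ gives an assignment in the cardinal model. We claim:

> **(∗)** For every simple term $t$, the value of $\overline t$ is self-related, and $e$ maps its class to the value of $t$ in the cardinal model.

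We use induction on $t$. Variables and constants hold by definition, implication by clause 2, and application by clause 3. Equality holds because $e$ is a bijection. For an abstraction, related arguments give the same assignment in the cardinal model, so by induction they give related results. Clause 3 then identifies the class of the function.

The PER axioms and the axioms relating constants to themselves hold by construction. The translated axioms hold by (∗). Every cardinal is some $\|\mathbf X\|$. So if $\overline T\vdash\overline F$ for a pure $F$, then $F$ holds in the cardinal model and is valid. This proves that statement 4 implies statement 1 in Theorem 1.

**The theory $W'$.** The declarations $u_n,c_n$ form a simple witness extension of $H$, so the construction applies to them. Each $w_n$ occurs only in its own declaration. Fix a setoid for $\alpha$, a carrier for $\rho$, and a family $\rho^*$ of PERs. By (∗) for $\varphi_n$, whether the formula defining $w_n$ holds of a setoid $\mathbf B$ depends only on $\|\mathbf B\|$.

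Let $w_n^*$ be the identity on the least cardinal for which it holds, or the empty relation if there is none. For fixed carriers, there is only a set of choices for $\alpha^*$ and $\rho^*$. So replacement gives a nonzero ordinal bounding all these cardinals, which we take as the carrier of $w_n$. This proves the upper bound for $\overline{W'}$. ∎

### B.3 Proof of Theorem 3

It suffices to consider finite theories. The statement is then arithmetical, so we may pass to the constructible universe and assume the generalized continuum hypothesis.

For $\xi<\omega_1$, let $U_\xi$ be the set of all sets of hereditary cardinality at most $\aleph_\xi$, and let $U=\bigcup_{\xi<\omega_1}U_\xi$. We use three facts:

- $U$ contains each $U_\xi$ as an element and is closed under subsets and function sets;
- every countable subset of $U$ is contained in some $U_\xi$;
- the members of each $U_\xi$ have only countably many cardinalities.

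Since $U$ is a set, ordinary choice suffices, and the constructions below are uniform in $T$.

For $\overline T$, repeat B.2 with cardinals below $\aleph_{\omega_1}$ and carriers in $U$. The carrier $a\,\vec X$ must now bound only countably many such cardinals, so it lies in $U$. This gives a model of $\overline T$.

For subtype definitions, we repeat B.1 inside $U$. We first interpret the witness symbols, in order, so that their values depend only on the cardinalities of their arguments. Suppose this holds for the earlier symbols. Bijections between two assignments of the type variables then extend to all simple types, using the identity on $o$, on $\mathsf{nat}$, and on applications of witness symbols. They preserve the values of terms because $T$ has no polymorphic constants. So the truth of the next witness formula depends only on cardinalities. Take the least cardinal in $U$ that satisfies it, or $0$.

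Call a partial function on tuples from $U$ *bounded* if it maps the tuples from each $U_\xi$ into some $U_\zeta$. Each witness symbol takes only countably many values on $U_\xi$, so it is bounded. Boundedness is preserved by composition and application.

It is also preserved by products, abstractions and families. Indeed, for assignments in $U_\xi$, the domains and their elements lie in some $U_\zeta$. The values of the body then lie in some $U_{\zeta'}$ with $\zeta'\ge\zeta$, and the resulting functions and products lie in $U_{\zeta'+2}$.

Finally, the type, $\mathit{Rep}$ and $\mathit{Abs}$ introduced by a subtype definition are bounded whenever the ambient type is. By induction on declarations and expressions, every well-formed expression therefore has its value in $U$. The soundness argument of B.1 applies and shows that the extension is consistent. ∎
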